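# Recovering Trajectories from One Observation per Subject: Dependent Scores and a Sharp Moment Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for sparse longitudinal data learn how trajectories vary from subjects who are measured at least twice. This article shows that, for generic score distributions, one noisy measurement per subject is enough. The trajectories have $K\ge2$ unknown principal components that satisfy no polynomial relation. The score and error distributions are unknown, and the scores need not be independent. We prove that if $K+2$ moments are finite and the score cumulants avoid an algebraic hypersurface, then the cross-sectional distributions determine the rank, the error variance and the whole covariance function. No smoothness is needed. The number $K+2$ is sharp: with slightly heavier tails, identification fails on an open set of models, whatever features of the data are used. We then propose a cumulant approximation method. Under $2K+4$ moments and smoothness $\alpha$, it estimates the covariance function and the best linear predictor of a trajectory with squared error of order $n^{-2\alpha/(2\alpha+1)}$. No fixed number of repeated measurements improves this rate for the covariance function. The eigenvalues are estimated at the root-$n$ rate when $\alpha\ge1/2$.

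## 1 Introduction

Functional principal component analysis (FPCA) describes a population of random curves by a mean function and a few functional principal components (FPCs). Once these and their variances are known, an individual trajectory can be predicted from a handful of noisy measurements. This has made FPCA the standard approach to sparse longitudinal data.

Its theory is well developed. Yao et al. (2005) introduced the PACE method, which smooths products of measurements taken on the same subject. Hall et al. (2006) showed that a bounded number of measurements per subject gives the root-$n$ rate for eigenvalues and the one-dimensional nonparametric rate for FPCs. Reduced-rank models were studied by James et al. (2000) and Paul and Peng (2009). Recent optimality results include Zhou et al. (2022) and Yan and Yao (2026). Descary and Panaretos (2019), Delaigle et al. (2021) and Lin et al. (2021) recover the covariance function from a band of positive width around its diagonal. All of these results use repeated measurements.

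Nie et al. (2018) raised two concerns about PACE. The pooled time points must be dense enough for covariance estimation, and its conditional expectation formula assumes Gaussian scores. Their sparse orthonormal approximation (SOAP) method fits a low-rank model directly by least squares. It too needs repeated measurements, since with one observation per subject any nowhere-vanishing basis fits the data exactly.

Our objective is to show that the two concerns are connected. For trajectories of finite rank, the need for repeated measurements belongs to special models, such as the Gaussian one. For a generic model, the band around the diagonal can have width zero.

There are three contributions. First, we identify the covariance function from one observation per subject, without assuming independent scores or smooth curves. Finitely many time points already determine the covariances among them, and thirteen suffice for rank two. Second, we find the exact moment threshold: generic identification holds with $K+2$ moments and fails with moments of any smaller order. Lastly, we construct estimators that attain, from one observation per subject, the rates familiar from sparse longitudinal designs.

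Several ideas come from other fields. Identification through non-Gaussianity goes back to Reiersøl (1950) and underlies independent component analysis (Comon, 1994; Bonhomme and Robin, 2009), where independent factors are seen through several simultaneous measurements. Beran and Hall (1992) recover the distribution of random coefficients from single measurements when the regressors are known.

The closest work is on tomography with unknown directions (Goncharov, 1988; Basu and Bresler, 2000; Panaretos, 2009). Basu and Bresler recover the viewing angles of a planar object from the fact that the moments of its projections are polynomials in the direction. We start from the same fact. In our problem the dimension is arbitrary and unknown, the projection vectors have unknown lengths, and every projection is convolved with an unknown error distribution. Our converse uses the link between these polynomial conditions and tail decay, known from range theorems for the Radon transform (Helgason, 1965; Solmon, 1987).

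Section 2 gives the identification theorem and its converse. Section 3 describes the estimators, and Section 4 states their properties. An example follows in Section 5 and a discussion in Section 6. All proofs are in the Supplement.

## 2 Cross-Sectional Component Analysis

Each of $n$ independent subjects is measured once:
$$Y_i=X_i(T_i)+\epsilon_i,\qquad X_i(t)=\mu(t)+\xi_i^T\psi(t).\tag{1}$$
The variables $T_i,\xi_i,\epsilon_i$ are independent, and their distributions do not depend on $i$. The time $T$ is uniform on $[0,1]$. The error $\epsilon$ has mean zero and variance $\sigma^2$. The score vector $\xi\in\mathbb R^K$ has mean zero and identity covariance, and $\psi:[0,1]\to\mathbb R^K$ is square integrable. We call (1) a model of rank $K$, and we assume that the true rank is at least two.

The covariance function is $C(s,t)=\psi(s)^T\psi(t)$. Rotating $\xi$ and $\psi$ together changes nothing. For a suitable rotation $\psi_k=\sqrt{\lambda_k}\,\phi_k$, where $\lambda_k$ are the eigenvalues and $\phi_k$ the FPCs.

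The *cross-section* at $t$ is the distribution of $X(t)+\epsilon$. The cross-sections are all that the data reveal. Some restriction on the rank is unavoidable: if $q_t$ is the quantile function of $X(t)$ and $U$ is uniform, then the process $q_t(U)$ has the same marginals as $X$. Some restriction on the scores is also unavoidable: if $\xi$ is Gaussian, the cross-sections depend on $\psi$ only through $|\psi(t)|$.

Suppose that $\xi$ and $\epsilon$ have $R$ finite moments. Let $P_r(v)$ be the $r$th cumulant of $\xi^Tv$. It is a form, meaning a homogeneous polynomial, of degree $r$, and $P_2(v)=v^Tv$. Let $e_r$ be the $r$th cumulant of $\epsilon$, and put
$$P=(P_2,\dots,P_R),\qquad F=P+(e_2,\dots,e_R).$$
The cumulants of orders $2,\dots,R$ of the cross-section at $t$ form the vector
$$\kappa(t)=F(\psi(t)).\tag{2}$$
Both $F$ and $\psi$ are unknown. The idea is that $\kappa$ traces a curve on a $K$-dimensional algebraic variety. The curve determines the variety, and the variety determines its polynomial parametrization.

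A map $F=(F_2,\dots,F_R)$ on $\mathbb R^k$ is *admissible of rank $k$* if each $F_r$ is a real form of degree $r$ plus a constant, and the form in $F_2$ is $v^Tv$. Differences of admissible maps of rank $K$ make up a vector space $\mathcal D$ of dimension
$$N=R-1+\sum_{r=3}^R\binom{K+r-1}{r}.$$

Write $dP(v)$ for the Jacobian matrix. We use the following conditions.

- **(A1)** The only solution of $P(v)=0$ in $\mathbb C^K$ is $v=0$.
- **(A2)** For every $v\in\mathbb C^K$ outside some algebraic hypersurface, the only solution of $P(w)=P(v)$ is $w=v$.
- **(A3)** The set $\{v\in\mathbb C^K:\operatorname{rank}dP(v)<K\}$ has dimension at most $K-2$.
- **(B1)** For every nonzero polynomial $g$, we have $g(\psi(t))\ne0$ for almost every $t$.
- **(B2)** The matrix $dP(\psi(t))$ has rank $K$ for every $t$.

We call $(F,\psi)$ *regular* if all five hold. Conditions (A3) and (B2) are needed only for convergence rates. If the conditions hold for some $R$, they hold for every larger $R$ for which the moments exist.

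**Proposition 1.** *(a) Let $R=K+2$. There is a nonzero polynomial in the coefficients of $P_3,\dots,P_{K+2}$ such that (A1)–(A3) hold wherever it does not vanish.*

*(b) Under (A3), the curves satisfying (B1) and (B2) are dense, in the uniform norm, in every Hölder ball.*

Adding a small compactly supported function to a positive continuous density can move its moments of orders $3,\dots,K+2$ in any direction while preserving the lower ones. So every such density with $K+2$ moments either satisfies (A1)–(A3) or does so after an arbitrarily small perturbation.

**Theorem 1.** *Suppose that $\xi$ and $\epsilon$ have $R$ finite moments and that (A1), (A2) and (B1) hold.*

*(a) Let $J>N$. For almost every $(t_1,\dots,t_J)$, every model of rank at most $K$ with the same cross-sections at these times has rank $K$, the same $\sigma^2$ and the same covariances $C(t_i,t_j)$.*

*(b) Every model $(\tilde\mu,\tilde\psi,\tilde\xi,\tilde\epsilon)$ of rank at most $K$ with the same cross-sections at almost all times has rank $K$ and the same $\sigma^2$. Moreover, $O\tilde\psi=\psi$ almost everywhere for some orthogonal matrix $O$. Hence the covariance function, its eigenvalues and its eigenspaces are identified.*

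*(c) If $\xi$ and $\epsilon$ also have finite moment generating functions near zero, then in (b) $O\tilde\xi$ is distributed as $\xi$, and $\tilde\epsilon$ as $\epsilon$.*

The competing model is restricted only through its rank, so $K$ is identified as the smallest rank compatible with the data. Part (c) identifies the law of the whole process. It therefore also identifies the conditional expectation of a trajectory given any number of measurements.

By Proposition 1, $R=K+2$ suffices generically. The next theorem shows that no other feature of the cross-sections can replace the last moment. For $\beta>2$, let $\mathcal L_\beta$ consist of the smooth densities $p$ on $\mathbb R^K$ with mean zero and identity covariance that satisfy
$$p(x)\ge c(1+|x|)^{-K-\beta},\qquad |\partial^ap(x)|\le c_a(1+|x|)^{-K-\beta-|a|}\tag{3}$$
for all multi-indices $a$ and some positive constants $c,c_a$. Their absolute moments are finite exactly for orders below $\beta$. Standardized finite mixtures of multivariate $t$ densities with $\beta$ degrees of freedom are examples.

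**Theorem 2.** *Let $K+1<\beta<K+2$, let $\xi$ have a density in $\mathcal L_\beta$, and put $P=(P_2,\dots,P_{K+1})$. Let $\psi$ be continuous with $\det dP(\psi(t))\neq0$ for all $t$. Suppose that no nonzero form of degree $K+1$ vanishes on the range of $\psi$.*

*Then there are models of rank $K$, with score densities in $\mathcal L_\beta$ and the same error distribution, that have exactly the same cross-section at every $t$ and a different covariance function. They can be taken arbitrarily close to the given model, with curves as smooth as $\psi$.*

The hypotheses are open in the moments of $\xi$ and in the uniform norm of $\psi$. They can be met for generic densities in $\mathcal L_\beta$, because $\det dP$ is generically a nonzero polynomial, as the choice $P_r(v)=v_{r-1}^r$ for $3\le r\le K+1$ shows. Thus identification is generic in $\mathcal L_\beta$ for $\beta>K+2$, and it fails on a nonempty open set as soon as $\beta$ drops below $K+2$.

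## 3 Cumulant Approximation Method

Like SOAP, our method is a least squares approximation that needs no preliminary covariance estimate. It approximates the cumulant curve (2) in place of the raw observations.

Fix $\alpha>0$, $B\ge1$ and $R$. Generically $R=K+2$ will do, with $K$ replaced by an upper bound if it is unknown. Let $\mathcal H_k$ be the ball of radius $B$ in the Hölder space $C^\alpha([0,1];\mathbb R^k)$, defined using Euclidean lengths. For a polynomial map, let $\|F\|$ be its $L^2$ norm on the unit ball. Let $\mathcal F_k$ be the set of admissible maps of rank $k$ with $\|F\|\le B$ and $F_2(0)\ge1/B$. Both sets are invariant under rotations and compact, the first in the uniform norm. We write $\|\cdot\|_q$ for $L^q$ norms over time.

### 3.1 Estimating the FPCs and the Trajectories

**Step I.** Let $\{b_l\}$ be an orthonormal basis of the piecewise polynomials of degree less than $\alpha$ on $\lceil n^{1/(2\alpha+1)}\rceil$ equal intervals. For $r=1,\dots,R$, estimate $m_r(t)=E(Y^r\mid T=t)$ by
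$$\sum_l\Big\{\frac1n\sum_{i=1}^nY_i^rb_l(T_i)\Big\}b_l(t),$$
truncated to $[-B,B]$. Call the result $\hat m_r(t)$, and set $\hat\mu=\hat m_1$.

**Step II.** Set $\hat\kappa=\Gamma(\hat m)$, where $\Gamma$ is the polynomial map from the first $R$ moments to the cumulants of orders $2,\dots,R$.

**Step III.** Choose $(\hat F,\hat\psi)\in\mathcal F_K\times\mathcal H_K$ to minimize
$$\int_0^1|\hat\kappa(t)-F(\psi(t))|^2\,dt.\tag{4}$$
Set $\hat\sigma^2=\hat F_2(0)$ and $\hat C(s,t)=\hat\psi(s)^T\hat\psi(t)$. Let $\hat\phi_k$ be the eigenfunctions of $\hat C$.

**Step IV.** For a subject with measurements $\mathbf y$ at times $t_1,\dots,t_\ell$, the best linear predictor is
$$X^*(t)=\mu(t)+\psi(t)^T\Psi^T(\Psi\Psi^T+\sigma^2I)^{-1}(\mathbf y-\boldsymbol\mu).\tag{5}$$
Here $\Psi$ has rows $\psi(t_j)^T$ and $\boldsymbol\mu$ has entries $\mu(t_j)$. Define $\hat X$ by substituting the estimates. The estimated inverse has norm at most $B$, however close the time points are.

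### 3.2 Estimating the Eigenvalues

The nonzero eigenvalues of $C$ are those of $M=\int\psi\psi^T$. We estimate $M$ by a one-step correction with sample splitting, in the manner of Schick (1986).

An infinitesimal rotation changes $F$ in a direction $v\mapsto dF(v)Sv$, with $S$ skew-symmetric. Let $\mathcal D(F)$ be the orthogonal complement of these directions in $\mathcal D$.

Apply Steps I–III to the first half of the sample, and put $\hat A(t)=d\hat F(\hat\psi(t))$. For $f\in L^2([0,1];\mathbb R^{R-1})$, let $(\Delta_f,h_f)$ minimize
$$\|f-\Delta\circ\hat\psi-\hat Ah\|_2$$
over $\Delta\in\mathcal D(\hat F)$ and $h\in L^2([0,1];\mathbb R^K)$. Define linear maps $W(t)$, from $\mathbb R^{R-1}$ to symmetric matrices, by
$$\int(\hat\psi h_f^T+h_f\hat\psi^T)\,dt=\int W(t)f(t)\,dt.$$
Take $W=0$ if the left side is not a well-defined bounded linear function of $f$.

For the subjects in the second half, put $\mathbf Y_i=(Y_i,\dots,Y_i^R)^T$ and
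$$Z_i=\hat\kappa(T_i)+d\Gamma(\hat m(T_i))\{\mathbf Y_i-\hat m(T_i)\}-\hat F(\hat\psi(T_i)).$$
Let $\hat M$ be $\int\hat\psi\hat\psi^T$ plus the average of the $W(T_i)Z_i$. Let $\hat\lambda_k$ be its ordered eigenvalues.

### 3.3 Selecting the Number of FPCs

Let $\hat K$ be the smallest $k\ge1$ for which the minimum of (4) over $\mathcal F_k\times\mathcal H_k$ is at most $1/\log n$.

## 4 Theoretical Results

Theorem 3 gives the convergence rates. Theorem 4 shows that repeated measurements would not improve the rate for the covariance function.

Fix a regular pair $(F_0,\psi_0)\in\mathcal F_K\times\mathcal H_K$. Let $\Theta_\delta$ be the set of models (1) such that $\mu\in\mathcal H_1$, $(F,\psi)\in\mathcal F_K\times\mathcal H_K$,
$$\sup_tE(Y^{2R}\mid T=t)\le B,\qquad\text{and}\qquad \|F-F_0\|+\|\psi-\psi_0\|_\infty\le\delta .$$
Members of $\Theta_\delta$ need not be regular. By Proposition 1, such neighborhoods of regular pairs cover a dense open subset of $\mathcal F_K\times\mathcal H_K$. Put $a_n=n^{-2\alpha/(2\alpha+1)}$.

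**Theorem 3.** *There is $\delta>0$ such that the following hold uniformly over $\Theta_\delta$.*

*(a) $E\|\hat C-C\|_2^2+E(\hat\sigma^2-\sigma^2)^2=O(a_n)$. If $\int\psi_0\psi_0^T$ has distinct eigenvalues, then also $E\min_\pm\|\hat\phi_k\pm\phi_k\|_2^2=O(a_n)$ for $k\le K$.*

*(b) For a new subject measured at a fixed number $\ell$ of independent uniform times, with independent errors, $E\|\hat X-X^*\|_2^2=O(a_n)$.*

*(c) If $\alpha\ge1/2$, then $\hat\lambda_k-\lambda_k=O_P(n^{-1/2})$ for $k\le K$.*

*(d) $\Pr(\hat K=K)\to1$.*

**Theorem 4.** *Suppose that $(F_0,\psi_0)$ comes from a model with Gaussian errors that satisfies the bounds involving $B$ strictly. Let every subject be measured at $\ell$ independent uniform times, with independent errors. For every fixed $\ell\ge1$ and $\delta>0$, there is $c>0$ such that, for large $n$,*
$$\inf_{\tilde C}\sup_{\Theta_\delta}E\|\tilde C-C\|_2^2\ge c\,a_n,$$
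*where the infimum is over all estimators.*

The proofs rest on four lemmas. The first is the algebraic core of Theorem 1.

**Lemma 1.** *Let $F$ be admissible of rank $K$ and satisfy (A1) and (A2). Let $\tilde F$ be admissible of rank $\tilde K\le K$. Suppose that the set*
$$\mathcal E(\tilde F)=\{v\in\mathbb R^K:F(v)\in\tilde F(\mathbb R^{\tilde K})\}$$
*lies in no algebraic hypersurface. Then $\tilde K=K$ and $\tilde F=F\circ O$ for an orthogonal matrix $O$.*

The next two turn identification into a Lipschitz bound. Put $A_0(t)=dF_0(\psi_0(t))$.

**Lemma 2.** *There are $c,\eta>0$ with the following property. Suppose that an admissible map $F$, a curve $\psi$ and a matrix function $A$ satisfy*
$$\max\{\|F-F_0\|,\ \|\psi-\psi_0\|_\infty,\ \|A-A_0\|_\infty\}\le\eta.$$
*Then all $K$ singular values of $A(t)$ are at least $c$, and*
$$\|\Delta\circ\psi+Ah\|_2\ge c(\|\Delta\|+\|h\|_2)\qquad\text{for all }\Delta\in\mathcal D(F),\ h\in L^2.$$

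**Lemma 3.** *There are $c,\delta>0$ with the following property. Let $(F,\psi)$ and $(\tilde F,\tilde\psi)$ belong to $\mathcal F_K\times\mathcal H_K$, with $\|F-F_0\|+\|\psi-\psi_0\|_\infty\le\delta$. If the orthogonal matrix $O$ minimizes $\|\tilde F\circ O-F\|$, then*
$$\|\tilde F\circ\tilde\psi-F\circ\psi\|_2\ge c\big(\|\tilde F\circ O-F\|+\|O^T\tilde\psi-\psi\|_2\big).$$

The last is a standard Fourier estimate, used for Theorem 2. A smooth function $g$ on $\mathbb R^K\setminus\{0\}$ has *order $\beta$* if $|\partial^ag(w)|\le c_a|w|^{\beta-|a|}$ for all $a$ and $|w|\le1$. It is *rapidly decreasing* if it and all its derivatives decay faster than any power on $|w|\ge1$. For a function $p$ on $\mathbb R^K$, write $\widehat p(w)=\int e^{iw^Tx}p(x)\,dx$.

**Lemma 4.** *Let $K+1<\beta<K+2$.*

*(a) If $p$ satisfies the upper bounds in (3), then $\widehat p$ is rapidly decreasing, and $\widehat p$ minus its Taylor polynomial of degree $K+1$ at zero has order $\beta$.*

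*(b) If $g$ has order $\beta$ and is rapidly decreasing, then it is the Fourier transform of a function satisfying the upper bounds in (3). Each constant in those bounds is at most a fixed linear combination of finitely many of the constants for $g$.*

## 5 Example: Two Dependent Scores

Take $K=2$ and $R=4$. Let $\xi$ have the same moments as a standard Gaussian vector up to order four, except that
$$E\xi_1^3=a,\qquad E\xi_1^3\xi_2=E\xi_1\xi_2^3=b/4,$$
where $ab\ne0$. For small $a$ and $b$, a compactly supported perturbation of the Gaussian density has these moments. Then
$$P(v)=\big(v_1^2+v_2^2,\ \ av_1^3,\ \ bv_1v_2(v_1^2+v_2^2)\big).$$

Condition (A1) is immediate. Where $P_2\ne0$, the values of $P_2$ and $P_4$ give $(v_1\pm v_2)^2$. They therefore determine $v$ up to its sign and an exchange of coordinates. Outside a hypersurface, $P_3$ separates these four points, so (A2) holds.

The gradients of $P_2$ and $P_3$ are independent off the coordinate axes. Those of $P_2$ and $P_4$ are independent on the axes, except at zero. So (A3) holds, and (B2) only requires $\psi(t)\ne0$. The curve $\psi(t)=(t,e^t)^T$, for instance, gives a regular pair.

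The variety can be written explicitly. With $x=\kappa_2-e_2$, $y=(\kappa_3-e_3)/a$ and $u=(\kappa_4-e_4)/(bx)$, the cross-sectional cumulants obey
$$y^4-y^2(x^3-3xu^2)+u^6=0$$
at every time. Here $N=12$. By Theorem 1, cross-sections at almost any thirteen times determine the full $13\times13$ covariance matrix, although no subject is seen twice.

## 6 Conclusions

For trajectories of finite rank, a generic score distribution can take the place of repeated measurements. One observation per subject identifies the covariance function and gives the usual rates for sparse longitudinal data. The information comes from the cumulants being polynomials in $\psi(t)$, and generic identification fails when fewer than $K+2$ moments exist.

The results have limits. The error distribution must not change with time. Symmetric score distributions violate (A2), and independent scores violate (A3). Polynomial and trigonometric bases violate (B1), although Theorem 3 covers them when they lie close enough to a regular pair.

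The constants in Theorem 3 depend on the regular pair and can be large, especially near the Gaussian model. Equal rates therefore do not mean that a second visit has little value in practice. The minimization (4) is nonconvex, and we have not studied its numerical behavior. The optimal rate for the nonlinear predictor identified in Theorem 1(c) remains open.

## Supplement: Proofs

We use standard facts on the dimension of complex algebraic sets (Harris, 1992) and of real semialgebraic sets (Bochnak et al., 1998).

### Proof of Proposition 1

(a) Let $\mathcal W$ be the complex vector space of tuples of forms $(P_2,\dots,P_{K+2})$, with $P_2$ unrestricted for now. Let $d=\dim\mathcal W$. If a constructible subset of $\mathcal W\times\mathbb C^l$ has dimension at most $d+k$, then its fiber over $P$ has dimension at most $k$ for all $P$ outside a proper algebraic subset. For $k<0$ this means that the fiber is empty.

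For fixed $v\ne0$, the equation $P(v)=0$ imposes $K+1$ independent linear conditions on $P$. The set of such pairs $(P,v)$ has dimension $d-1$. Hence (A1) is generic.

For linearly independent $v$ and $w$, the equation $P(v)=P(w)$ also imposes $K+1$ independent linear conditions. The set of such triples has dimension $d+K-1$. For generic $P$, the vectors $v$ that occur therefore lie in a hypersurface. If instead $w=cv$ and $P_2(v)P_3(v)\ne0$, then $P(w)=P(v)$ forces $c^2=c^3=1$, so $c=1$. Hence (A2) is generic.

For fixed $v\ne0$, the linear map $P\mapsto dP(v)$ is onto the $(K+1)\times K$ matrices. The matrices of rank below $K$ have codimension two. So the pairs $(P,v)$ with $v\neq0$ and deficient rank form a set of dimension $d+K-2$. The remaining point $v=0$ has dimension $0\le K-2$. Hence (A3) is generic.

Finally, the three conditions are invariant under invertible linear changes of $v$, and every nondegenerate complex quadratic form is equivalent to $v^Tv$. If the exceptions were Zariski dense in the slice $P_2=v^Tv$, they would thus be Zariski dense in $\mathcal W$. So they lie in a hypersurface of the slice.

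(b) Given a curve in the Hölder ball, contract its argument and amplitude slightly, mollify, and approximate by polynomials in $C^{\lceil\alpha\rceil+1}$. This gives a uniformly close polynomial curve $\pi$ in the interior of the ball. Put
$$\psi_k(t)=\pi_k(t)+\eta e^{b_kt}+c_k,$$
where $\eta>0$ is small and the $b_k$ are linearly independent over $\mathbb Q$.

The functions $e^{b_kt}$ are algebraically independent over $\mathbb R(t)$. So $g\circ\psi$ is a nonzero analytic function for every nonzero polynomial $g$, which gives (B1).

The real points of the set in (A3) form finitely many manifolds of dimension at most $K-2$. The shifts $(c_1,\dots,c_K)$ for which the curve meets them form a null set. Any small shift outside this set gives (B2). ∎

### Proof of Lemma 1

Let $\mathcal A=\mathbb R[F_2,\dots,F_R]=\mathbb R[P_2,\dots,P_R]\subset\mathbb R[v]$, and let $\tilde{\mathcal A}=\mathbb R[\tilde F_2,\dots,\tilde F_R]\subset\mathbb R[w]$. If a polynomial $g$ satisfies $g\circ\tilde F=0$, then $g\circ F$ vanishes on $\mathcal E(\tilde F)$ and hence identically. Therefore $\tilde F_r\mapsto F_r$ defines a surjective homomorphism $\tilde{\mathcal A}\to\mathcal A$.

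By (A1) and the Nullstellensatz, $\mathbb R[v]/(P_2,\dots,P_R)$ is finite dimensional. By induction on the degree, homogeneous representatives of a basis generate $\mathbb R[v]$ as an $\mathcal A$-module. Thus each coordinate $v_k$ is integral over $\mathcal A$, and $\mathcal A$ has Krull dimension $K$.

The domain $\tilde{\mathcal A}$ has dimension at most $\tilde K\le K$, and each of its proper quotients has smaller dimension. So $\tilde K=K$ and the surjection is an isomorphism. Let $\iota$ be its inverse.

A generically injective map in characteristic zero is birational onto its image (Harris, 1992, Proposition 7.16). So (A2) gives $\mathbb C(P)=\mathbb C(v)$. Comparing degrees over $\mathbb R(P)$ gives $\mathbb R(P)=\mathbb R(v)$. Hence $\iota$ extends to a field embedding $\mathbb R(v)\to\mathbb R(w)$.

The rational function $H_k=\iota(v_k)$ is integral over $\tilde{\mathcal A}\subset\mathbb R[w]$. Since $\mathbb R[w]$ is integrally closed, $H_k$ is a polynomial. Applying $\iota$ to $F$ gives $\tilde F=F\circ H$.

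The first component of this identity says that $|H(w)|^2-|w|^2$ is constant. Leading terms cannot cancel in a sum of real squares, so $H(w)=Ow+b$ is affine. The quadratic terms give $O^TO=I$. The linear terms give $O^Tb=0$, so $b=0$. ∎

### Proof of Theorem 1

A sum of two independent variables has a finite $R$th moment only if both summands do. Replace $\tilde\xi$ by its projection on the span of the vectors $\tilde\psi(t)$ at the times where the cross-sections are assumed to agree. The competing model then has $R$ finite moments, and so it has an admissible map $\tilde F$. We will find that its rank is still $K$, so this projection removes nothing. At each of those times,
$$\tilde F(\tilde\psi(t))=F(\psi(t)).\tag{6}$$

(a) For each $\tilde K\le K$, consider the tuples $(\tilde F,v_1,\dots,v_J)$ such that $\tilde F$ is admissible of rank $\tilde K$, is not of the form $F\circ O$, and has every $v_j$ in $\mathcal E(\tilde F)$. They form a semialgebraic set. By Lemma 1, each such $\mathcal E(\tilde F)$ has dimension at most $K-1$. The set of tuples therefore has dimension at most
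$$N+J(K-1)<JK.$$
Its projection on $(v_1,\dots,v_J)$ lies in an algebraic hypersurface.

By (B1) and Fubini's theorem, $(\psi(t_1),\dots,\psi(t_J))$ avoids these finitely many hypersurfaces for almost all times. For almost all times, each $\psi(t_j)$ also avoids the hypersurface in (A2). At such times, (6) forces $\tilde F=F\circ O$, and then (A2) gives $O\tilde\psi(t_j)=\psi(t_j)$. The covariances agree, and evaluating $\tilde F$ at zero gives $\tilde\sigma^2=\sigma^2$.

(b) By (6) and (B1), $\mathcal E(\tilde F)$ lies in no hypersurface. Lemma 1 gives $\tilde F=F\circ O$, and in particular $\tilde\sigma^2=\sigma^2$. Then (6), (A2) and (B1) give $O\tilde\psi=\psi$ almost everywhere.

(c) The argument of the first paragraph shows that $\tilde\xi$ and $\tilde\epsilon$ have all moments. Let $Q_r$ be the cumulant forms of $O\tilde\xi$. For every $r\ge2$,
$$Q_r(\psi(t))+\tilde e_r=P_r(\psi(t))+e_r$$
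almost everywhere. By (B1), $Q_r=P_r$ and $\tilde e_r=e_r$. A distribution with a finite moment generating function near zero is determined by its moments. ∎

### Proof of Lemma 2

The bound on singular values follows from (B2) and compactness of $[0,1]$.

We first show that if $\Delta\in\mathcal D$ and $\Delta(\psi_0(t))$ lies in the range of $A_0(t)$ for almost every $t$, then
$$\Delta(v)=dF_0(v)Sv\quad\text{for some skew-symmetric }S.\tag{7}$$
By (B1), all minors of order $K+1$ of the matrix $[\,dF_0(v),\Delta(v)\,]$ vanish identically. Since $dF_0$ has rank $K$ over $\mathbb R(v)$, there is a rational vector field $u$ with $dF_0\,u=\Delta$. By Cramer's rule, the product of $u$ with any minor of order $K$ of $dF_0$ is polynomial. By (A3) these minors have no common factor. Hence $u$ is polynomial.

Let $u_j$ be the homogeneous part of $u$ of degree $j$. The component of $dF_0\,u_j$ with index $r$ has degree $r-1+j\ge1$, whereas $\Delta_r$ has terms only of degrees $r$ and $0$. So $dF_0\,u_j=0$ for $j\ne1$, which forces $u_j=0$. Thus $u(v)=Sv$. The component $r=2$ says that $v^TSv$ is constant, so $S$ is skew-symmetric. This proves (7).

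Let $\Pi(t)$ be the projection onto the orthogonal complement of the range of $A(t)$. We claim that, for some $c_1>0$ and all small $\eta$,
$$\|\Pi\,(\Delta\circ\psi)\|_2\ge c_1\|\Delta\|\qquad\text{for }\Delta\in\mathcal D(F).\tag{8}$$
Otherwise there are $(F_j,\psi_j,A_j)\to(F_0,\psi_0,A_0)$ and unit vectors $\Delta_j\in\mathcal D(F_j)$ for which the left side tends to zero. A subsequential limit $\Delta$ is a unit vector in $\mathcal D(F_0)$ to which (7) applies. It is then orthogonal to itself, a contradiction.

By (8), $\|\Delta\circ\psi+Ah\|_2\ge c_1\|\Delta\|$. By the triangle inequality, the same norm is at least $c_2\|h\|_2-c_3\|\Delta\|$. Combining the two bounds proves the lemma. ∎

### Proof of Lemma 3

Suppose that the assertion fails with $c=\delta=1/j$ for pairs $(F_j,\psi_j)$ and $(\tilde F_j,\tilde\psi_j)$. Rotate the second pair so that $O=I$. Put $\Delta_j=\tilde F_j-F_j$ and $h_j=\tilde\psi_j-\psi_j$. Then
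$$\|\tilde F_j\circ\tilde\psi_j-F_j\circ\psi_j\|_2<j^{-1}(\|\Delta_j\|+\|h_j\|_2).\tag{9}$$
The first-order condition for the minimizing rotation gives $\Delta_j\in\mathcal D(\tilde F_j)$.

By compactness, a subsequence of $(\tilde F_j,\tilde\psi_j)$ converges to some $(\tilde F,\tilde\psi)$, the curves uniformly. The right side of (9) tends to zero, so $\tilde F\circ\tilde\psi=F_0\circ\psi_0$. By Lemma 1, $\tilde F=F_0\circ O_1$ for an orthogonal $O_1$. Minimality gives
$$\|\Delta_j\|\le\|\tilde F_j\circ O_1^T-F_j\|\to0,$$
so $\tilde F=F_0$. Then (A2), (B1) and continuity give $\tilde\psi=\psi_0$.

We have the exact identity
$$\tilde F_j\circ\tilde\psi_j-F_j\circ\psi_j=\Delta_j\circ\psi_j+A_jh_j,\qquad A_j=\int_0^1d\tilde F_j(\psi_j+sh_j)\,ds,$$
and $A_j\to A_0$ uniformly. For large $j$, Lemma 2 applies to $(\tilde F_j,\psi_j,A_j)$ and contradicts (9). ∎

### Proof of Lemma 4

(a) A dyadic partition of unity gives
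$$p(x)=\sum_{j\ge0}2^{-j(K+\beta)}q_j(2^{-j}x),$$
where the $q_j$ are supported in a fixed ball and each of their derivatives is bounded uniformly in $j$. Hence $\widehat p(w)=\sum_j2^{-j\beta}\widehat q_j(2^jw)$, with the $\widehat q_j$ bounded in the Schwartz space. This gives rapid decrease.

Let $\rho_j$ be $\widehat q_j$ minus its Taylor polynomial of degree $K+1$. Uniformly in $j$,
$$|\partial^a\rho_j(y)|\le c_a|y|^{-|a|}\min(|y|^{K+1},|y|^{K+2}).$$
Since $\beta>K+1$, the rescaled Taylor polynomials sum to that of $\widehat p$. The derivative of order $a$ of the remainder is therefore at most
$$c_a|w|^{-|a|}\sum_j2^{-j\beta}\min\{(2^j|w|)^{K+1},(2^j|w|)^{K+2}\}.$$
Splitting the sum at $2^j|w|=1$ and using $K+1<\beta<K+2$ shows that this is $O(|w|^{\beta-|a|})$.

(b) Write $g$ as a Schwartz function plus $\sum_{j\ge0}2^{-j\beta}g_j(2^jw)$, where the $g_j$ are supported in a fixed annulus and each of their derivatives is bounded uniformly in $j$. Invert term by term. For any $L>K+\beta+|a|$, the derivative of order $a$ of the resulting sum is bounded by a constant times
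$$\sum_{j\ge0}2^{-j(K+\beta+|a|)}(1+2^{-j}|x|)^{-L}=O\big((1+|x|)^{-K-\beta-|a|}\big).$$
Each estimate uses finitely many of the bounds on $g$, and uses them linearly. ∎

### Proof of Theorem 2

We deform $\mathbb R^K$ nonlinearly in a way that keeps all existing moments polynomial. We then show that the deformed characteristic function agrees along the curve with that of a density.

On the cone where $\det dP\ne0$, define the vector field
$$u(w)=dP(w)^{-1}(0,\dots,0,P_{K+1}(w))^T.$$
It satisfies $u(cw)=cu(w)$ for all real $c\ne0$. Its local flow $H_s$ is therefore odd and homogeneous of degree one, and
$$P_r\circ H_s=P_r\quad(2\le r\le K),\qquad P_{K+1}\circ H_s=e^sP_{K+1}.\tag{10}$$
In particular $|H_s(w)|=|w|$.

Choose a smooth real function $\chi$ on $\mathbb R^K\setminus\{0\}$ with $\chi(cw)=\chi(w)$ for all $c\neq0$. Let it equal one near the range of $\psi$ and be supported where $\det dP\ne0$. For small $|s|$, the flow is defined on a neighborhood of this support.

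Let $b$ be a smooth compactly supported function with integral one, and put $q=P_{K+1}(-\partial)b/(K+1)!$. Integration by parts shows that $\int(w^Tx)^rq(x)\,dx$ is zero for $r\le K$ and equals $P_{K+1}(w)$ for $r=K+1$. With $p$ the density of $\xi$, define
$$g_s=\chi\,\{\widehat p\circ H_s-\widehat p-(e^s-1)\widehat q\,\}.$$

Let $\tau_p$ and $\tau_q$ be the Taylor polynomials of degree $K+1$ of $\widehat p$ and $\widehat q$. Let $\rho_p$ and $\rho_q$ be the remainders. The $r$th moment of $\xi^Tw$ is $P_r(w)$ plus a polynomial in the lower cumulants. So (10) gives $\tau_p\circ H_s=\tau_p+(e^s-1)\tau_q$. The polynomial terms in $g_s$ cancel, leaving
$$g_s=\chi\int_0^s(u^T\nabla\rho_p)\circ H_z\,dz-(e^s-1)\chi\rho_q .$$

By Lemma 4(a), $\rho_p$ and $\rho_q$ have order $\beta$. The functions $\chi$, $u$ and $H_z$ are smooth and homogeneous of degrees $0$, $1$ and $1$. Hence $g_s$ has order $\beta$, with all constants $O(|s|)$. The same formula holds with $\widehat p$ and $\widehat q$ in place of $\rho_p$ and $\rho_q$, and it shows that $g_s$ is rapidly decreasing, again with constants $O(|s|)$. Also $g_s(-w)=\overline{g_s(w)}$.

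By Lemma 4(b), $g_s$ is the Fourier transform of a real function $f_s$ that satisfies the upper bounds in (3) with constants $O(|s|)$. Put
$$p_s=p+(e^s-1)q+f_s.$$
The lower bound on $p$ shows that $p_s$ is positive and satisfies (3) for small $|s|$. Since $\widehat p_s-\widehat p=o(|w|^2)$ at zero, $p_s$ has integral one, mean zero and identity covariance. Thus $p_s\in\mathcal L_\beta$, and $\widehat p_s=\widehat p\circ H_s$ wherever $\chi=1$.

Put $\psi_s=H_{-s}\circ\psi$. The flow is analytic, so $\psi_s$ is as smooth as $\psi$. For small $|s|$ its range lies where $\chi=1$, and therefore
$$\widehat p_s(c\,\psi_s(t))=\widehat p(c\,\psi(t))\qquad\text{for all }c\in\mathbb R,\ t\in[0,1].$$
With the same $\mu$ and the same errors, the models $(p_s,\psi_s)$ and $(p,\psi)$ have identical cross-sections.

Suppose that their covariance functions agree. Then $\psi_s=O\psi$ for an orthogonal $O$. By (10), the form $P_{K+1}\circ O-e^{-s}P_{K+1}$ vanishes on the range of $\psi$, so it is zero. The form $P_{K+1}$ is nonzero because $\det dP\not\equiv0$. Comparing maximum absolute values on the unit sphere gives $s=0$. ∎

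### Proof of Theorem 3

All bounds below are uniform over $\Theta_\delta$.

(a) Each $m_r$ is a polynomial in $\mu$ and $F\circ\psi$, so its $C^\alpha$ norm is bounded. The squared bias in Step I is thus $O(a_n)$. Each of the $O(n^{1/(2\alpha+1)})$ estimated coefficients has variance at most $B/n$. Truncation does not increase the error, because $|m_r|\le B$. Since $\Gamma$ is Lipschitz on bounded sets,
$$E\|\hat m-m\|_2^2+E\|\hat\kappa-\kappa\|_2^2=O(a_n).\tag{11}$$

The true pair is feasible in (4), so $\|\hat F\circ\hat\psi-\kappa\|_2\le2\|\hat\kappa-\kappa\|_2$. All our constructions commute with rotations, so we may assume that $O=I$ minimizes $\|\hat F\circ O-F\|$. Lemma 3 then gives
$$E\|\hat F-F\|^2+E\|\hat\psi-\psi\|_2^2=O(a_n).\tag{12}$$
This proves the bounds for $\hat\sigma^2$ and $\hat C$.

The matrix $\int\psi_0\psi_0^T$ is nonsingular by (B1). If its eigenvalues are distinct, then for small $\delta$ the first $K$ spectral gaps of $C$ are bounded below. The error of each eigenfunction, up to sign, is then at most a constant times $\|\hat C-C\|_2$ (Bosq, 2000, Lemma 4.3).

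(b) The true and estimated parameters are bounded, and both error variances are at least $1/B$. By (5), $|\hat X(t)-X^*(t)|$ is at most a constant times
$$(1+|\mathbf y|)\Big\{|\hat\sigma^2-\sigma^2|+\sum_{s\in\{t,t_1,\dots,t_\ell\}}\big(|\hat\mu(s)-\mu(s)|+|\hat\psi(s)-\psi(s)|\big)\Big\}.$$
Given the times and the training sample, $E|\mathbf y|^2\le\ell B$. Square, integrate over the uniform times, and apply (11) and (12).

(c) Condition on the first half of the sample. Put $\Delta=F-\hat F$ and $h=\psi-\hat\psi$. By the choice of rotation, $\Delta\in\mathcal D(\hat F)$. Compactness of $\mathcal H_K$ and (12) give $\|h\|_\infty=o_P(1)$. For small $\delta$, Lemma 2 and (8) therefore apply to $(\hat F,\hat\psi,\hat A)$ with probability tending to one. We work on this event.

The vector $\Delta_f$ is found by regressing $f$ on the bounded functions $\Pi(\Delta_l\circ\hat\psi)$, where $\{\Delta_l\}$ is an orthonormal basis of $\mathcal D(\hat F)$. By (8), their Gram matrix has a bounded inverse, so $\|\Delta_f\|=O(\|f\|_1)$. Next,
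$$h_f=(\hat A^T\hat A)^{-1}\hat A^T(f-\Delta_f\circ\hat\psi),$$
so $\|h_f\|_1=O(\|f\|_1)$. Hence $W$ is uniformly bounded.

Taylor expansion of $\Gamma$ and $F$ gives
$$E(Z_i\mid T_i=t)=\Delta(\hat\psi(t))+\hat A(t)h(t)+O\big(|\hat m(t)-m(t)|^2+|h(t)|^2+\|\Delta\|^2\big).$$
For $f=\Delta\circ\hat\psi+\hat Ah$ we have $h_f=h$. Moreover,
$$M=\int\big(\hat\psi\hat\psi^T+\hat\psi h^T+h\hat\psi^T+hh^T\big)\,dt .$$
The conditional bias of $\hat M$ is therefore $O(\|\hat m-m\|_2^2+\|h\|_2^2+\|\Delta\|^2)$, which is $O_P(a_n)$. Its entries have conditional variance $O(1/n)$. Since $a_n\le n^{-1/2}$ for $\alpha\ge1/2$, Weyl's inequality gives the claim.

(d) For $k<K$, Lemma 1 shows that $F_0\circ\psi_0$ is not in the compact set $\{F\circ\psi:(F,\psi)\in\mathcal F_k\times\mathcal H_k\}$. For small $\delta$, the $L^2$ distance from $\kappa$ to this set is therefore bounded below. For $k=K$ the distance is zero. The claim follows from (11). ∎

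### Proof of Theorem 4

By (B2), $\psi_0$ never vanishes. Choose a unit vector $u$ with $\int_{1/2}^1(u^T\psi_0)^2>0$. Let $b$ be a nonzero smooth function supported in $(0,1)$, and let $L$ be an even integer of order $n^{1/(2\alpha+1)}$. For $\omega\in\{0,1\}^{L/2}$, put
$$\psi_\omega=\psi_0+f_\omega u,\qquad f_\omega(t)=\eta L^{-\alpha}\sum_{j=0}^{L/2-1}\omega_j\,b(Lt-j).$$
Keep $\mu$ and the distributions of $\xi$ and $\epsilon$ fixed. For small $\eta$ and large $n$, all these models lie in $\Theta_\delta$.

For $t<1/2<s$,
$$C_\omega(s,t)-C_{\omega'}(s,t)=u^T\psi_0(s)\{f_\omega(t)-f_{\omega'}(t)\}.$$
So $\|C_\omega-C_{\omega'}\|_2^2$ is at least a constant times $L^{-2\alpha-1}$ times the Hamming distance between $\omega$ and $\omega'$.

Revealing the scores can only increase Kullback–Leibler divergences. Since $E(u^T\xi)^2=1$, the divergence between models that differ in one coordinate of $\omega$ is at most
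$$\frac{n\ell\,\eta^2L^{-2\alpha-1}\|b\|_2^2}{2\sigma^2}=O(1).$$
Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a lower bound of order $L\cdot L^{-2\alpha-1}$, which is of order $a_n$. ∎
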